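# The Price of a Horizon in Self-Predictive Universal AI

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-free agent AIQI predicts its own $H$-step return and acts greedily on the prediction. Its optimality guarantee requires a discount that makes the cutoff at $H$ negligible. We determine what the cutoff costs in general. With undiscounted returns, AIQI obeys a one-player folk theorem. In every finite MDP with positive transitions and a unique, non-myopic optimal policy, for long horizons and small exploration rates, it settles near any feasible average reward with positive probability, including the worst. This holds for every universal prior. For an arbitrary nonincreasing weighting of the next $H$ rewards, we show that the worst-case loss over general environments of bounded span equals an explicit linear program, up to constant factors. Apart from exploration, the loss is $\Theta(1)$ without discounting, $\Theta(\log H/H)$ for the best geometric discount, and $\Theta(1/H)$ for a linear taper, which is optimal. The results also hold for Self-AIXI, even in a known environment.

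## 1 Introduction

Universal AI with Q-Induction (AIQI; Kim and Lee, 2026) replaces the planning of AIXI (Hutter, 2005) with self-prediction. It learns the distribution of its next $H$ discounted rewards and takes the action with the largest predicted sum. Kim and Lee prove asymptotic $\varepsilon$-optimality when $\gamma^H\le\varepsilon(1-\gamma)/10$, so that truncation is a small error term. Their experiments, on the other hand, use horizons matched to an undiscounted planner and list no discount factor.

Since AIQI must eventually observe the return it predicts, it always weights rewards by some finite *window*. We ask: **which windows are safe for an agent that predicts itself?**

For a planner in a well-mixing MDP, the plain sum of $H$ rewards is safe once $H$ is large. For AIQI it is not. Suppose a reward is moved from time $t+H-1$ to time $t+H$. This lowers the return at time $t$ and leaves the next $H-1$ returns unchanged. Later decisions can therefore punish an earlier one at no cost. Once the agent expects such punishments, they become optimal, and its observations confirm the expectation.

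We show that this failure is widespread and that no universal prior prevents it. We then determine, for every window and exploration rate, how much reward AIQI can lose. Smoothing the cutoff turns out to be insufficient: the weights must also start to fall immediately.

## 2 Background

### 2.1 General Reinforcement Learning

Actions $a\in\mathcal A$ and percepts $e=(o,r)$ range over finite sets, with $|\mathcal A|\ge2$ and $r\in[0,1]$. A policy $\rho$ and an environment $\nu$ may depend on the whole history $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$. They induce a measure $\nu^\rho$ with expectation $\mathbb E^\rho$. We only consider histories that have positive probability under uniformly random actions.

Fix $\tau\in(0,1)$. A policy is *$\tau$-exploring* if it always gives each action probability at least $\tau/|\mathcal A|$. A *rule* $\sigma$ maps histories to actions. The policy $\sigma_\tau$ follows $\sigma$ with probability $1-\tau$ and otherwise acts uniformly.

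If $X_t$ is uniformly bounded and determined by $h_{<t+m}$ for a fixed $m$, then

$$\frac1T\sum_{t\le T}\big(X_t-\mathbb E^\rho[X_t\mid h_{<t}]\big)\to0\qquad\nu^\rho\text{-a.s.}\tag{1}$$

This is the martingale strong law, applied to each residue class modulo $m$.

### 2.2 Average Reward

To compare windows, we use the average reward $\bar r_T=\frac1T\sum_{t\le T}r_t$. No finite window can control it if benefits may be delayed without limit, so we impose the usual optimality equation.

**Definition 2.1 (Bounded span).** An environment has *span $B$* if there are a number $g$ and a function $b$ from histories to $[0,B]$ such that the *gap*

$$\Delta(h,a):=g+b(h)-\mathbb E_{e\sim\nu(\cdot\mid ha)}[\,r+b(hae)\,]$$

satisfies $\min_a\Delta(h,a)=0$ for every $h$.

It follows that $g\in[0,1]$ and $0\le\Delta\le1+B$. Writing $b_t=b(h_{<t})$ and $\Delta_t=\Delta(h_{<t},a_t)$, we have

$$\mathbb E[r_t\mid h_{<t}a_t]=g-\Delta_t+b_t-\mathbb E[b_{t+1}\mid h_{<t}a_t].\tag{2}$$

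By (1), $\bar r_T+\frac1T\sum_{t\le T}\Delta_t\to g$ almost surely under any policy. Thus $g$ is the optimal average reward, and the average gap is the loss. Weakly communicating finite MDPs have bounded span (Puterman, 1994), but the definition requires no Markov property.

## 3 AIQI with a General Window

**Definition 3.1 (Window).** A *window* of length $H$ is a sequence $1=d_0\ge\dots\ge d_{H-1}>0$, extended by zeros. Its *mass*, *drops* and *roughness* are

$$D=\sum_kd_k,\qquad p_k=d_k-d_{k+1},\qquad v=\sum_{k\ge0}(p_k-p_{k-1})^+,$$

where $p_{-1}=0$.

The drops sum to one, so $1/H\le\max_kp_k\le v\le1$. The return is $z_t=\sum_kd_kr_{t+k}$. Let $V^\rho(h_{<t})$ and $Q^\rho(h_{<t},a_t)$ be its conditional means, and let $V^*=\sup_\rho V^\rho$. Kim and Lee use $d_k=\gamma^k$ for $k<H$. The *flat* window is the case $\gamma=1$.

Summing (2) by parts gives

$$Q^\rho(h_{<t},a)=gD+b_t-\mathbb E^\rho\Big[\sum_k\big(d_k\Delta_{t+k}+p_kb_{t+k+1}\big)\;\Big|\;h_{<t}a\Big].\tag{3}$$

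We call the expectation in (3) the *cost* of $a$.

We keep the periodic predictor of Kim and Lee. Fix a period $N\ge H$. Each phase $n$ modulo $N$ has a countable class $\mathcal P_n$ of return-predictors $\phi(z\mid h_{<t}a)$ and a positive prior $\omega_n$. At a time $t\equiv n$, the predictor $\psi$ averages $\mathcal P_n$ with weights proportional to

$$\omega_n(\phi)\prod_{i<t,\ i\equiv n}\phi(z_i\mid h_{<i}a_i).$$

All returns in this product are determined by $h_{<t}$, so we do not insert them into the history explicitly.

**Definition 3.2 (AIQI).** Let $\hat Q(h,a)=\sum_zz\,\psi(z\mid ha)$. AIQI, denoted $\pi$, takes a maximizer of $\hat Q(h,\cdot)$ with probability $1-\tau$ and otherwise acts uniformly.

**Definition 3.3 (Coverage).** The predictor $\psi$ *covers* a policy $\rho$ in $\nu$ if every $\mathcal P_n$ contains $\phi^\rho(z\mid h_{<t}a)=\nu^\rho(z_t=z\mid h_{<t}a)$. It has a *grain of truth* if it covers $\pi$. It is *universal* if every $\mathcal P_n$ contains all computable return-predictors.

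Our upper bound assumes a grain of truth, and our lower bounds assume universality. The reflective-oracle classes used by Kim and Lee have both properties in computable environments. We take $d$, $\tau$ and the parameters of all finite MDPs to be rational, so that our constructions are computable. Returns take finitely many values and need no discretization; see §7.2.

## 4 Results

We establish three things.

- Under every universal prior, AIQI locks into any computable self-enforcing rule with positive probability (Theorem 4.3).
- For the flat window, such rules can approach every feasible average reward (Theorems 4.4 and 4.5).
- For every window, a linear program gives the worst-case loss up to constant factors (Theorems 4.8 and 4.9).

Proofs not given here appear in Appendix A.

### 4.1 Self-Fulfilling Predictions

We need convergence of the predictor under policies other than AIQI's own.

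**Lemma 4.1 (Prediction error).** Suppose $\psi$ covers a $\tau$-exploring policy $\rho$, and let $\operatorname{err}(h)=\max_a|\hat Q(h,a)-Q^\rho(h,a)|$. Then

$$\sum_t\mathbb E^\rho\operatorname{err}(h_{<t})^2<\infty.$$

**Definition 4.2 (Self-enforcing rule).** A rule $\sigma$ is *self-enforcing* with margin $\kappa>0$ if

$$Q^{\sigma_\tau}(h,\sigma(h))\ge Q^{\sigma_\tau}(h,a)+\kappa\qquad\text{for all }h\text{ and all }a\ne\sigma(h).$$

**Theorem 4.3 (Lock-in).** Let $\sigma$ be self-enforcing with margin $\kappa$, let $\psi$ cover $\sigma_\tau$, and let $F$ be an event with $\nu^{\sigma_\tau}(F)=1$.

(a) With positive $\nu^\pi$-probability, $F$ occurs and $\pi(\cdot\mid h_{<t})=\sigma_\tau(\cdot\mid h_{<t})$ for all large $t$.

(b) If every $\omega_n$ gives $\phi^{\sigma_\tau}$ weight at least $1-\alpha\ge1/2$, this probability is at least $1-4ND\alpha/\kappa$.

Exploration can produce any finite history, including one long enough to convince the predictor that $\sigma$ is being followed. From then on the prediction can sustain itself.

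### 4.2 The Flat Window

In the *wallet MDP*, an action is a pair of bits $(x,s)$. The first wastes reward, and the second defers reward by one step:

$$r_t=\tfrac13\big(2+s_{t-1}-s_t-\tfrac14x_t\big),\qquad s_0=0.$$

The state is $s_{t-1}$. We have $g=2/3$, $b_t=s_{t-1}/3$ and $\Delta_t=x_t/12$. Any $\tau$-exploring policy wastes with long-run frequency between $\tau/2$ and $1-\tau/2$.

**Theorem 4.4 (Failure with two states).** Suppose $H\ge2$ and $(1-\tau)p_{H-1}>\frac14+p_0$. For every universal predictor and every rational $\theta\in[0,1]$, with positive probability AIQI's waste frequency converges to $\tau/2+(1-\tau)\theta$.

*Proof.* Fix a periodic bit sequence $\bar x_t$ of density $\theta$. Define $\sigma$ recursively to prescribe $(\bar x_t,f_{t-H+1})$ at time $t$. Here $f_i=1$ if $a_i$ differed from its prescription, and $f_i=0$ otherwise or if $i\le0$.

Under $\sigma_\tau$, each action bit has conditional mean $\tau/2+(1-\tau)\cdot(\text{prescribed bit})$. The prescriptions at times $t+1,\dots,t+H-2$ are determined by $h_{<t}$. The prescribed value of $s_{t+H-1}$ is $f_t$.

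By (3), a deviation at time $t$ therefore saves at most $(\frac14+p_0)/3$ immediately and costs $(1-\tau)p_{H-1}/3$ later. So $\sigma$ is self-enforcing, and $\phi^{\sigma_\tau}$ is computable. Apply (1) and Theorem 4.3. ∎

The hypothesis holds for the flat window with every $H\ge2$ and $\tau<3/4$. It also holds for geometric windows with $H\ge2$, $\gamma^{H-1}\ge3/4$ and $\tau<1/3$. At $\theta=1$, AIQI performs as badly as any $\tau$-exploring policy can.

An explicit wallet is unnecessary. Any tradeoff between present and future reward can play its role.

**Theorem 4.5 (One-player folk theorem).** Consider a finite MDP with rewards $r(q,a)$ and strictly positive transition probabilities. Suppose each state $q$ has a unique zero-gap action $a^*(q)$, and that in some state this action does not maximize $r(q,\cdot)$. Let $g_{\min}$ be the smallest achievable average reward.

For every $G\in[g_{\min},g]$ and $\varepsilon>0$, there is $H_0$ such that the following holds for all $H\ge H_0$ and all sufficiently small $\tau$, depending on $H$. With the flat window, any period and any universal predictor, AIQI satisfies

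$$\limsup_{T\to\infty}|\bar r_T-G|\le\varepsilon$$

with positive probability.

In these MDPs value iteration converges in span (Puterman, 1994). An informed planner that recomputes the best $H$-step plan at each step therefore plays exactly $a^*$ once $H$ is large. The same objective is safe for planning and unsafe for self-prediction.

### 4.3 The Price of a Window

Write $\langle d,y\rangle=\sum_kd_ky_k$, and let $S$ be the shift $(Sy)_k=y_{k+1}$. Throughout, $w:=v+\tau$.

**Definition 4.6 (Price).** The *price* $\Phi=\Phi(d,\tau)$ is the maximum of $\langle d,y\rangle/D$ over $y\in[0,1]^H$, extended by zeros, subject to

$$\langle p,y\rangle\le w,\qquad\langle d,S^jy\rangle\le\langle d,y\rangle\quad(1\le j<H).$$

Think of $y$ as a schedule of self-inflicted losses. Postponing the schedule by one step saves $\langle p,y\rangle$. The first constraint says that this temptation is small enough to be offset by retiming rewards or by exploration. The second says that the schedule looks worst at its start.

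For the upper bound, define

$$U(h)=gD+b(h)-V^\pi(h),\qquad L_c(h_{<t})=\sum_kc_k\,\mathbb E^\pi[\Delta_{t+k}\mid h_{<t}]\quad(c\in\{d,p\}).$$

By (3),

$$0\le L_d\le U\le L_d+B,\qquad V^*-V^\pi\le U.\tag{4}$$

Let $\pi^\circ$ take a zero-gap action with probability $1-\tau$ and otherwise act uniformly. Let $\operatorname{err}$ be the error of Lemma 4.1 for $\rho=\pi$.

**Lemma 4.7 (One-step inequality).** If $h'$ extends $h$ by one step of $\pi^\circ$, then

$$U(h)\le\mathbb E\big[U(h')-L_p(h')\big]+Bv+(1+B)\tau+2\operatorname{err}(h).$$

**Theorem 4.8 (The price suffices).** Let $\nu$ have span $B$, let $N\ge H$, and let $\psi$ have a grain of truth. Then, $\nu^\pi$-almost surely,

$$\limsup_{t\to\infty}\frac{V^*(h_{<t})-V^\pi(h_{<t})}{D}\le4(1+B)\Phi,\qquad\liminf_{T\to\infty}\bar r_T\ge g-4(1+B)\Phi.$$

*Proof.* Put $C=1+B$, $\eta=v/(2H)$ and $n_0=\lceil(D+B)/\eta\rceil$.

*Errors vanish on nearby histories.* By Lemma 4.1 and Jensen's inequality, for each fixed $n$ the variables $\mathbb E^\pi[\operatorname{err}(h_{<t+n})\mid h_{<t}]$ have summable second moments. They therefore tend to zero almost surely. Replacing $\pi$ by another policy increases $n$-step probabilities by a factor of at most $(|\mathcal A|/\tau)^n$. Hence, almost surely, for all large $t$,

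$$\mathbb E^{\rho}[\operatorname{err}(h_{<t+n})\mid h_{<t}]\le v/4\qquad\text{for all }\rho\text{ and all }n\le n_0.\tag{5}$$

Fix such an $h_{<t}$ and condition on it from now on.

*Moving to a nearly worst continuation.* Choose $n\ge0$ and a policy $\rho$ to maximize

$$\mathbb E^\rho U(h_{<t+n})-\eta n.$$

Since $0\le U\le D+B$, the maximum is attained with $n\le n_0$. Let $u=\mathbb E^\rho U(h_{<t+n})$. Comparison with $n=0$ gives $u\ge U(h_{<t})$.

Now follow $\rho$ for $n$ steps, then $\pi^\circ$ for one step, and then $\pi$ forever. Under this policy, put

$$x_k=\mathbb E\,\Delta_{t+n+1+k}\in[0,C],\qquad u_j=\mathbb E\,U(h_{<t+n+1+j}).$$

Maximality gives $u_j\le u+\eta(j+1)$. Together with (4), this yields

$$\langle d,S^jx\rangle\le u_j\le u+v/2\quad(0\le j<H),\qquad u_0\le\langle d,x\rangle+B.\tag{6}$$

Averaging Lemma 4.7 over $h_{<t+n}$ and using (5) gives

$$u+v/2\le u_0-\langle p,x\rangle+Cw.\tag{7}$$

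Substitute each of the two bounds on $u_0$ from (6) into (7). Since $w\le2$, we obtain

$$\langle p,x\rangle\le Cw,\qquad u+v/2\le\langle d,x\rangle+3C.\tag{8}$$

*Extracting a feasible point.* For $k<H$, define

$$y_k=\frac{x_k+3C\,\mathbf 1[k=0]}{4C}\in[0,1].$$

Then $\langle p,y\rangle\le(w+3p_0)/4\le w$. For $1\le j<H$, (6) and (8) give

$$4C\langle d,S^jy\rangle\le\langle d,S^jx\rangle\le\langle d,x\rangle+3C=4C\langle d,y\rangle.$$

So $y$ is feasible, and $U(h_{<t})\le u\le4C\langle d,y\rangle\le4CD\Phi$.

The first claim now follows from (4). For the second, note that $V^\pi\ge gD-U$ and $\frac1T\sum_{t\le T}z_t=D\bar r_T+O(1/T)$, and apply (1) to $z_t$. ∎

**Theorem 4.9 (The price is paid).** For every window and every $\tau$, there is a deterministic finite MDP of span $1$ in which AIQI, with any period and any universal predictor, satisfies

$$\limsup_{T\to\infty}\bar r_T\le g-\Phi/60$$

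with positive probability.

For universal predictors with a grain of truth, the best almost-sure guarantee over environments of span $1$ thus lies between $\Phi/60$ and $8\Phi$, uniformly in the window, the period and the exploration rate.

### 4.4 Choosing a Window

**Corollary 4.10.** Every window of length $H$ has $\Phi\ge\min\{1,1/H+\tau\}$. Moreover:

| Window | $d_k$ for $k<H$ | Price $\Phi$ |
|---|---|---|
| Flat | $1$ | $1$ |
| Trapezoid, $H$ even | $\min\{1,2(1-k/H)\}$ | at least $1/2$ |
| Power, fixed integer $m\ge2$ | $1-(k/H)^m$ | $\Theta\big(\min\{1,1/H+\tau\}^{1/m}\big)$ |
| Geometric | $\gamma^k$ | $\Theta\big(\min\{1,\,1-\gamma+\gamma^{H-1}+\tau\}\big)$ |
| Linear | $1-k/H$ | at most $2(1/H+\tau)$ |

The linear window has the smallest price up to a factor of two. When $\tau\le1/H$, it improves on the best choice of $\gamma$ by a factor of order $\log H$. The trapezoid has roughness $2/H$ but constant price, so smoothness alone gives no protection.

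## 5 Application to Self-AIXI

Self-AIXI (Catt et al., 2023) maintains a mixture $\xi$ of environments and a mixture $\zeta$ of policies. Following Kim and Lee, we add exploration. The agent is then Definition 3.2 with $\hat Q(h_{<t},a)=\mathbb E_{\xi^\zeta}[z_t\mid h_{<t}a]$.

Say that it covers $\rho$ in $\nu$ if $\nu$ and $\rho$ have positive weight in the two mixtures. Call it universal if it covers every computable policy in the environment at hand.

**Proposition 5.1.** Lemma 4.1 and Theorems 4.3(a), 4.4, 4.5, 4.8 and 4.9 hold for this agent.

*Proof.* Coverage gives $\xi^\zeta\ge c\,\nu^\rho$ for some $c>0$. By the chain rule, the expected one-step KL divergences between $\nu^\rho$ and $\xi^\zeta$ sum to at most $\ln(1/c)$. The $H$-step divergences therefore sum to at most $H\ln(1/c)$. Conditioning on $a_t$ and passing to $z_t$ do not increase the expected divergence. Pinsker's inequality now gives Lemma 4.1 as in Appendix A.1. The listed theorems use the predictor only through that lemma. ∎

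In particular, the failures persist when $\xi=\nu$. A perfect world model does not remove them.

## 6 Related Work

**Universal agents.** Kim and Lee (2026) supply the agent, the periodic predictor, and the use of exploration to control errors on hypothetical continuations. Their optimality theorem concerns the regime in which truncation is negligible, and our results do not contradict it. Leike and Hutter (2015) construct universal priors that keep AIXI from exploring. Our lock-in occurs for every universal prior, with persistent exploration.

**Time inconsistency.** Treating successive decisions as different players goes back to Strotz (1955). Self-enforcing rules are strict equilibria of this game, with exploration acting as a tremble. The closest work in general RL is Lattimore and Hutter (2011). They prove that equilibria exist, show that a constant-horizon planner can procrastinate forever, and exhibit two equilibria with different values for $H=2$. Multiplicity is also known for quasi-exponential discounting (Vieille and Weibull, 2009). We know of no earlier matching bounds on the loss for arbitrary windows.

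**Repeated games.** The rules in Theorems 4.5 and 4.9 restart a punishment after every deviation, as in the penal codes of Abreu (1988). Obara and Park (2017) study harshest punishments under general discounting, including stick-and-carrot forms. Punishing a failure to punish, as in Theorem 4.4, is familiar from overlapping-generations games (Kandori, 1992; Bhaskar, 1998). In our setting all players share one reward stream, and they disagree only through the positions of their windows.

## 7 Discussion

### 7.1 Proof Technique

With geometric discounting, one-step optimality yields global optimality through a contraction. Lemma 4.7 has no contraction factor. We instead move to a continuation where the loss is nearly maximal, using a penalty in the manner of Ekeland (1974), and read off a feasible point of the linear program there. The argument allows $N=H$ and needs no buffer in the augmentation period.

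### 7.2 Scope

Rounding $z_t/D$ down to a multiple of $1/M$ changes action values by less than $D/M$, and Lemma 4.1 applies to the rounded values. Hence Theorem 4.3(a) and its consequences survive when $D/M<\kappa/2$. Likewise (5) and Theorem 4.8 survive when $D/M<v/4$.

For a given prior, the probability of lock-in may be very small. The MDP in Theorem 4.9 depends on $(d,\tau)$ and has many actions, whereas Theorem 4.4 uses one fixed MDP. Our lower bounds also need predictors that cover the rules we construct. They do not assert that the bounded-depth context trees in Kim and Lee's experiments fail.

## 8 Conclusion

For a self-predicting agent, the shape of the return determines which beliefs about its own conduct can sustain themselves. A flat window permits behavior from nearly the best to nearly the worst, however long the horizon. For any window, one linear program gives the worst-case loss up to constants, and a linear taper attains the optimal order. It remains open how likely the bad limits are under natural priors.

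## References

- D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica*, 1988.
- V. Bhaskar. Informational constraints and the overlapping generations model: folk and anti-folk theorems. *Review of Economic Studies*, 1998.
- E. Catt et al. Self-predictive universal AI. *NeurIPS*, 2023.
- I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 1974.
- M. Hutter. *Universal Artificial Intelligence*. Springer, 2005.
- M. Kandori. Repeated games played by overlapping generations of players. *Review of Economic Studies*, 1992.
- Y. Kim and J. Lee. A model-free universal AI. arXiv:2602.23242, 2026.
- T. Lattimore and M. Hutter. Time consistent discounting. arXiv:1107.5528, 2011.
- J. Leike and M. Hutter. Bad universal priors and notions of optimality. *COLT*, 2015.
- I. Obara and J. Park. Repeated games with general discounting. *Journal of Economic Theory*, 2017.
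- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 1978.
- R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.
- N. Vieille and J. Weibull. Multiple solutions under quasi-exponential discounting. *Economic Theory*, 2009.

## A Proofs

### A.1 Proof of Lemma 4.1

We apply the argument of Solomonoff (1978) to each phase. For every $n$ and $T$, mixture dominance gives

$$\sum_{t\le T,\ t\equiv n}\ln\frac{\phi^\rho(z_t\mid h_{<t}a_t)}{\psi(z_t\mid h_{<t}a_t)}\le\ln\frac1{\omega_n(\phi^\rho)}.$$

Given $h_{<t}a_t$, the mean of the $t$-th term is the KL divergence $K_t$ between the two predictions. Taking expectations and summing over phases gives $\sum_t\mathbb E^\rho K_t<\infty$.

By Pinsker's inequality, $(\hat Q-Q^\rho)^2(h_{<t},a_t)\le D^2K_t/2$. Since $\rho$ is $\tau$-exploring, the conditional mean of the left side given $h_{<t}$ is at least $(\tau/|\mathcal A|)\operatorname{err}(h_{<t})^2$. ∎

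### A.2 Proof of Theorem 4.3

Define $\operatorname{err}$ with $\rho=\sigma_\tau$. Wherever $\operatorname{err}(h)<\kappa/2$, the unique maximizer of $\hat Q(h,\cdot)$ is $\sigma(h)$, so $\pi$ and $\sigma_\tau$ agree at $h$.

Let $E_T$ be the event that $\operatorname{err}(h_{<t})<\kappa/2$ for all $t\ge T$, and fix a history $h_{<T}$. Conditioned on this history, $\nu^\pi$ and $\nu^{\sigma_\tau}$ agree on each finite continuation along which the error stays below $\kappa/2$. Taking decreasing limits, they agree on the intersection of $E_T$ with any cylinder. They therefore agree on all measurable subsets of $E_T$, and

$$\nu^\pi(F\cap E_T\mid h_{<T})=\nu^{\sigma_\tau}(E_T\mid h_{<T}).\tag{9}$$

(a) By Lemma 4.1, $\nu^{\sigma_\tau}(\bigcup_TE_T)=1$. So the right side of (9) is positive for some $T$ and $h_{<T}$. Exploration gives $\nu^\pi(h_{<T})>0$.

(b) Under $\nu^{\sigma_\tau}$, the posterior odds against $\phi^{\sigma_\tau}$ in each phase form a nonnegative supermartingale with initial value at most $2\alpha$. The error is at most $D$ times the current odds. By Ville's inequality, the odds reach $\kappa/(2D)$ with probability at most $4D\alpha/\kappa$. Sum over phases and use (9) with $T=1$. ∎

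### A.3 Proof of Theorem 4.5

The rule answers a deviation with a punishment that fills almost a whole window and has nearly the same expected size from every state. A small bonus sits at the last step of the window. Deviating at the start of the punishment pushes only the bonus out of view.

**Constants.** We may take $b$ to depend only on the state. The hypotheses imply that there are at least two states, so the largest transition probability is some $\beta<1$. Every stationary policy mixes geometrically.

Fix a stationary deterministic policy with average reward $g_{\min}$, called the *worst policy*. Let $\lambda=g-g_{\min}>0$. From any state, its expected total gap over $k$ steps is within some constant $C_0$ of $\lambda k$.

The *cruise policy* repeats a cycle of $T_2$ steps, playing the worst policy for $T_1$ steps and $a^*$ for the rest. Choose $T_1<T_2$ so that both numbers $\lambda^\pm=(\lambda T_1\pm C_0)/T_2$ are within $\varepsilon/2$ of $g-G$, with $\lambda^+<\lambda$. There is $C\ge\max\{C_0,1+B\}$ such that the expected total gap over any $k$ cruising steps, from any state and point of the cycle, lies in $[\lambda^-k-C,\ \lambda^+k+C]$.

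Let $\varpi$ be the stationary law under $a^*$, and let $\delta$ be the smallest positive gap. Put

$$\bar b=\sum_q\varpi(q)b(q),\qquad\chi=\sum_q\varpi(q)\max_ar(q,a)-g,\qquad\theta=\frac{\delta}{2+4B}.$$

Since $\varpi$ has full support and $a^*$ is not myopic, $\chi>0$. Fix an integer $n$ with $n\delta\ge5C+1$. None of these constants depends on $H$. Below, $o(1)$ refers to $H\to\infty$, uniformly over histories.

**The rule.** Let $m=\lfloor\sqrt H\rfloor$ and $\ell=H-1-4m$. The *position* is $0$ at the first step and immediately after any deviation from the rule. Otherwise it increases by one. We index states $q_j$ and gaps $\Delta_j$ by position.

Let $f(q)$ be the worst policy's expected total gap over $\ell-n$ steps from $q$. Define

$$u=\lambda(\ell-n)+(n+1)C,\qquad X=u-\sum_{k<n}\Delta_k-f(q_n).$$

Then $X\in[0,(n+2)C]$, and $X$ is known at position $n$. At position $j$, the rule $\sigma$ prescribes the following.

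| Stage | Positions | Prescription |
|---|---|---|
| 1 | $0\le j<n$ | an action with positive gap |
| 2 | $n\le j<\ell$ | the worst policy |
| 3 | $\ell\le j<\ell+m$ | $a^*$, drawing a bit $I_1$ with mean $X/(\lambda m)$ |
| 4 | $\ell+m\le j<\ell+2m$ | the worst policy if $I_1=1$, otherwise $a^*$ |
| 5 | $\ell+2m\le j<\ell+3m$ | $a^*$, drawing a bit $I_2$ with mean $\theta$ |
| 6 | $\ell+3m\le j<H+n$ | $a^*$, except a reward-maximizing action at $j=H-1$ if $I_2=1$ |
| 7 | $j\ge H+n$ | the cruise policy |

The bits are deterministic functions of the observed transitions. Given the state at the start of the stage, each path of $m$ transitions has probability at most $\beta^m$. Some set of paths therefore has probability within $\beta^m$ of the required mean, and the bit is the indicator of that set. The rule has finite memory, so $\phi^{\sigma_\tau}$ is computable.

**Incentives without exploration.** Suppose future play follows $\sigma$ exactly. For the flat window, the cost in (3) is the expected sum of the next $H$ gaps plus the value of $b$ at the state reached after them.

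From any position in $[n,\ell]$, the expected total gap of stage 4 is

$$\big(X/(\lambda m)+O(\beta^m)\big)\big(\lambda m+O(1)\big)=X+o(1).$$

By the definition of $X$ and the tower property, at any position $j\le n$,

$$\mathbb E\Big[\sum_{k=j}^{H-2}\Delta_k\;\Big|\;\text{history}\Big]=u-\sum_{k<j}\Delta_k+o(1).\tag{10}$$

Position $H-1$ is reached $m$ steps of $a^*$ after $I_2$ is drawn. Hence the law of $q_{H-1}$ is $\varpi+o(1)$, given either value of $I_2$.

After a deviation, the rest of the deviator's window covers positions $0,\dots,H-2$ and ends in $q_{H-1}$. Its own gap is nonnegative, so every deviation costs at least

$$u+\bar b-o(1).\tag{11}$$

We compare this with the cost of compliance at each position $j$.

- **$j=0$.** We have $\mathbb E[\Delta_{H-1}+b(q_H)]=\mathbb E[g+b(q_{H-1})-r(q_{H-1},a_{H-1})]=\bar b-\theta\chi+o(1)$. By (10), the cost is $u+\bar b-\theta\chi+o(1)$.

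- **$1\le j\le n$.** The window ends within stage 6. The gaps from position $H-1$ on, together with the terminal value, contribute $\bar b+o(1)$ given $I_2=0$, and at most $1+2B$ given $I_2=1$. By (10), the cost is at most $u-\delta+\bar b+\theta(1+2B)+o(1)=u+\bar b-\delta/2+o(1)$.

- **$n<j\le\ell$.** Stage 2 contributes at most $\lambda(\ell-j)+C$. Stage 4 contributes $X+o(1)$, where $X\le u-n\delta-\lambda(\ell-n)+C$. The $j-n$ cruising steps contribute at most $\lambda(j-n)+C$. Position $H-1$ and the terminal value contribute at most $C$ each. The total is at most $u-n\delta+5C+o(1)\le u-1+o(1)$.

- **$j>\ell$.** The cost is at most $\lambda^+H+(m+3)C$. This is less than $u-1$ for large $H$, because $u=\lambda H-O(\sqrt H)$.

Since $\bar b\ge0$, compliance beats (11) by a uniform positive margin once $H$ is large.

**Adding exploration.** Replacing $\sigma$ by $\sigma_\tau$ changes each action value by at most $H^2\tau$. So $\sigma$ is self-enforcing for small $\tau$.

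Without exploration, cruising begins within $H+n$ steps of any history. For a large fixed $k$, the expected mean gap over the next $k$ steps is therefore always within $3\varepsilon/4$ of $g-G$. Under $\sigma_\tau$ with small $\tau$, it is within $\varepsilon$. By (1), $\limsup_T|\bar r_T-G|\le\varepsilon$ holds $\nu^{\sigma_\tau}$-almost surely. Theorem 4.3 completes the proof. ∎

### A.4 Proof of Lemma 4.7

Write $h=h_{<t}$. The definition of the drops gives

$$z_t=r_t+z_{t+1}-\sum_kp_kr_{t+1+k}.$$

For any one-step extension $h'$, (2) and summation by parts give

$$\mathbb E^\pi\Big[\sum_kp_kr_{t+1+k}\,\Big|\,h'\Big]=g-L_p(h')+\sum_{k\ge0}(p_k-p_{k-1})\,\mathbb E^\pi[b_{t+1+k}\mid h']\le g-L_p(h')+Bv.$$

Substituting $V^\pi=gD+b-U$ and using (2) again, we obtain

$$Q^\pi(h,a)\ge gD+b(h)-\Delta(h,a)-\mathbb E\big[U(h')-L_p(h')\mid ha\big]-Bv.$$

A maximizer of $\hat Q(h,\cdot)$ has true value within $2\operatorname{err}(h)$ of the best. Since $\pi$ and $\pi^\circ$ explore identically,

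$$V^\pi(h)\ge\sum_a\pi^\circ(a\mid h)\,Q^\pi(h,a)-2\operatorname{err}(h).$$

Combine the last two displays with $\sum_a\pi^\circ(a\mid h)\Delta(h,a)\le(1+B)\tau$. ∎

### A.5 Proof of Theorem 4.9

**Environment.** Let $y$ be a rational optimizer in Definition 4.6. Put $J=2H-1$ and $\theta=\mathbf 1[p_0<v/2]$. Define two schedules, both constant from $J$ on:

$$\bar x_j=\begin{cases}y_j/8+\theta\,\mathbf 1[j=0],&j<J,\\ \Phi/8,&j\ge J,\end{cases}\qquad\bar s_j=\theta\,\mathbf 1[p_{j+1}>p_j].$$

The state consists of a counter $j\in\{0,\dots,J\}$ and the last deferred bit, both initially $0$. There are $K>80DH/w$ actions, so in particular $K>40H$. Each action determines a payment $x_t$, a deferred bit $s_t$ and the next counter.

| Action | $x_t$ | $s_t$ | Next counter |
|---|---|---|---|
| obey | $\bar x_j$ | $\bar s_j$ | $\min\{j+1,J\}$ |
| each of $K-2$ slips | $\bar x_j+1+\mathbf 1[j=0]$ | $\bar s_j$ | $\min\{j+1,J\}$ |
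| refuse | $0$ | $1$ | $0$ |

Payments are less than $4$, and the reward is $r_t=(5+s_{t-1}-s_t-x_t)/6\in[0,1]$. Thus $g=5/6$, $b_t=s_{t-1}/6$ and $\Delta_t=x_t/6$. We multiply costs by six, so that they are expectations of

$$\sum_k(d_kx_{t+k}+p_ks_{t+k})\in[0,5D].$$

Let $\sigma$ always obey. Under $\sigma_\tau$ the actions are independent and identically distributed.

**The schedule is worst at its start.** Let $c_j=\langle d,S^j\bar x\rangle+\langle p,S^j\bar s\rangle$. For $1\le j<H$, the window ends before $J$, so feasibility of $y$ gives $\langle d,S^j\bar x\rangle\le D\Phi/8$. The same bound holds for $j\ge H$, because every remaining entry is at most $\Phi/8$. Hence

$$c_j\le D\Phi/8+\theta\le c_0\qquad(j\ge1).\tag{12}$$

**The rule is self-enforcing.** A slip leads to the same state as obeying and costs at least $1$ more.

To compare obeying with refusing, first condition on no refusal in the following $H-1$ steps. Each of those steps is then a slip with probability $\tau'=\tau(K-2)/(K-\tau)\ge\tau/2$. Obeying at counter $j$ costs $c_j+\tau'(D-1)$. Refusing costs

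$$p_0+\sum_k(d_{k+1}\bar x_k+p_{k+1}\bar s_k)+\tau'(D-1)+\tau'd_1.$$

By (12), the second quantity exceeds the first by at least

$$\begin{aligned}
&p_0-\langle p,\bar x\rangle+\sum_k(p_{k+1}-p_k)\bar s_k+\tau'd_1\\
&\qquad=p_0+\theta(v-2p_0)-\tfrac18\langle p,y\rangle+\tau'(1-p_0)\\
&\qquad\ge\max\{p_0,v-p_0\}+\tfrac\tau2(1-p_0)-\tfrac w8\\
&\qquad\ge\tfrac v4+\tfrac\tau2-\tfrac w8\;\ge\;\tfrac w8.
\end{aligned}$$

The last line uses that the maximum is at least $p_0$ and at least $v/2$.

The conditioning event has probability at least $1-H/K$. Removing it changes each cost by at most $5DH/K<w/16$, so a uniform positive margin remains.

**Long-run loss.** If the latest $2H$ actions, including the current one, contain no refusal, then the current payment is at least $\Phi/8$. Under $\sigma_\tau$, such times almost surely have frequency at least $1-2H/K\ge4/5$. The lower limit of the average gap is therefore at least $\Phi/60$. Since $\phi^{\sigma_\tau}$ is computable, Theorem 4.3 applies. ∎

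### A.6 Proof of Corollary 4.10

Nonincreasing vectors satisfy the shift constraints. Take $y$ constant on $k<\ell$ and zero afterwards. Since $\sum_{k<\ell}p_k=1-d_\ell$ and $\sum_{k<\ell}d_k\ge D\ell/H$, we get

$$\Phi\ge\frac\ell H\min\Big\{1,\frac w{1-d_\ell}\Big\}\qquad(1\le\ell\le H),\tag{13}$$

with $w/0=\infty$. In the other direction, the first constraint gives

$$p_k\ge c\,d_k\ \text{ for all }k\quad\Longrightarrow\quad\Phi\le\frac w{cD}.\tag{14}$$

Setting $\ell=H$ in (13) gives $\Phi\ge\min\{1,w\}$. This proves the general lower bound, since $v\ge1/H$, and also the flat case, where $v=1$. For the trapezoid, take $\ell=H/2$.

*Linear.* Here $v=1/H$ and $D\ge H/2$. Apply (14) with $c=1/H$.

*Geometric.* The roughness lies between $\max\{1-\gamma,\gamma^{H-1}\}$ and $1-\gamma+\gamma^{H-1}$. If $w\le1/2$, then $\gamma^H\le1/2$, and (14) with $c=1-\gamma$ gives $\Phi\le w/(1-\gamma^H)\le2w$. Otherwise $\Phi\le1\le2w$. Combine this with $\min\{1,w\}\le\Phi\le1$.

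*Power.* The drops increase, so $v=p_{H-1}\in[1/H,m/H]$. Also $D\ge H/2$. We may assume $w\le1$, since otherwise $\Phi=1$. Taking $\ell=\lfloor Hw^{1/m}\rfloor\ge1$ in (13) gives $\Phi\ge w^{1/m}/2$.

For $Hw^{1/m}\le k<H$ we have $p_k\ge w^{1-1/m}/H$, so these coordinates of a feasible $y$ sum to at most $Hw^{1/m}$. There are at most $2Hw^{1/m}$ other coordinates. Hence $\Phi\le6w^{1/m}$. ∎
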